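# The price of exchangeability in multi-step conformal forecasting of Gaussian linear time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal $h$-step-ahead forecast errors overlap, so their conformal scores are not exchangeable and miscoverage comes in clusters. We ask how much of this dependence a forecaster can remove, and at what cost. For Gaussian linear time series with known parameters, the answer is governed by the largest eigenvalue $\lambda$ of the covariance matrix of the errors at horizons $1,\dots,h$. A linear scorecaster makes the $h$-step scores i.i.d. $N(0,\lambda)$. We prove that every scorecaster that makes the scores exchangeable, including nonlinear and randomized ones, gives split conformal intervals that are stochastically at least as wide, at every level and calibration size. We then allow arbitrary prediction sets whose miscoverage counts on any $n$ dates obey the exponential moment bound of $n/\kappa$ independent trials. For miscoverage levels $\alpha\le1/4$, the least mean width is $\{\log(1/\alpha)(\sigma^2+\lambda/\kappa)\}^{1/2}$ up to absolute constants, where $\sigma^2$ is the optimal $h$-step error variance. For a Gaussian random walk, independent miscoverage therefore requires widths of order $h$ rather than $\sqrt h$. For positive continuous density forecasts, we find the exact trade-off between the logarithmic score and serial correlation. Finally, if the errors overlap and the innovations are i.i.d. but not Gaussian, no scorecaster yields exchangeable sub-Gaussian scores.

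*Keywords:* Conformal prediction, Delayed feedback, Exchangeability, Lower bound, Scorecasting.

## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns past forecast errors into prediction intervals, and its coverage is exact when those errors are exchangeable. One-step errors from a correct linear model with i.i.d. innovations have this property. At longer horizons it generally fails even under the correct model, because consecutive errors share innovations.

One line of work accepts this dependence and accounts for it. Diebold et al. (1998) evaluate $h$-step density forecasts on $h$ interleaved subseries. Oliveira et al. (2024) bound the coverage loss of split conformal prediction under dependence. He and Yang (2026) derive minimax calibration rates for overlapping score windows, with the score map taken as given.

A second line obtains long-run coverage by feedback (Gibbs and Candès, 2021). Angelopoulos et al. (2023) add a *scorecaster*, a second model that forecasts the scores, and suggest that it may bring them closer to exchangeability. El Halabi and Brandt (2026) study delayed feedback. Gui et al. (2026) and Liu (2026) quantify the cost of pathwise coverage constraints in one-step problems.

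Our starting point is the autocorrelated multi-step conformal prediction (AcMCP) of Wang and Hyndman (2024). They derive a moving-average representation of optimal multi-step errors and use it to design a scorecaster that exploits dependence across horizons. Their bound on the empirical coverage error of $n$ forecasts contains a delay term $h/n$. It holds for any scorecaster, and the benefit of modeling the dependence is assessed only by experiment. To our knowledge, the limits of that benefit have not been determined. A scorecaster cannot lower the mean squared error of an optimal forecast, but it can trade variance for weaker serial dependence. We determine the terms of this trade when the moving-average representation is exact and has constant coefficients.

We make three contributions. All are for Gaussian innovations and known parameters unless stated otherwise.

First, we show that exchangeability can be restored at every horizon, and we find its exact price. The standard deviation $\sigma$ of the optimal error must be replaced by $\sqrt\lambda$, where $\lambda$ is the largest eigenvalue of the cross-horizon error covariance. No nonlinear or randomized scorecaster does better at any coverage level. With non-Gaussian innovations and overlapping errors, exchangeable sub-Gaussian scores cannot be obtained at all.

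Second, we prove a lower bound on the width of arbitrary prediction sets whose miscoverage counts concentrate as if the effective sample size were $n/\kappa$. Conditionally valid intervals always achieve $\kappa=h$. We show that $\kappa=\lambda/\sigma^2$ costs at most a factor $\sqrt2$ in width. For $\alpha\le1/4$, any smaller $\kappa$ costs a factor of order $\{\lambda/(\kappa\sigma^2)\}^{1/2}$.

Third, for positive continuous density forecasts we obtain the exact optimal logarithmic score under each bound on serial correlation.

The linear filters that we use are classical. They solve the interpolation problem of Carathéodory and Fejér (1911), a case of the problem of Nehari (1957), and such problems underlie $H^\infty$ prediction (Hassibi and Kailath, 1998). Simultaneous $H^2$ and $H^\infty$ bounds are due to Kaftal et al. (1992); see also Foias and Frazho (1992). The main new results are the lower bounds of Section 4. They concern quantiles, set sizes and logarithmic scores, and they hold for procedures that are not linear filters.

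## 2 Online forecasting with overlapping horizons

**Problem setup.** Fix a horizon $h$ and write $[h]=\{1,\dots,h\}$. Let $\mathcal F_t$ contain the data through time $t$, any known exogenous predictors, and the forecaster's randomization. The innovations $(\varepsilon_t)_{t\in\mathbb Z}$ are i.i.d. and adapted, and $(\varepsilon_r)_{r>t}$ is independent of $\mathcal F_t$. Innovations that predate the record may be simulated. We assume that

$$
y_{t+j}=\hat y_{t+j|t}+e_{t+j|t},\qquad e_{t+j|t}=\sum_{i=0}^{j-1}\psi_i\varepsilon_{t+j-i},\qquad j\in[h],\tag{1}
$$

where $\hat y_{t+j|t}$ is $\mathcal F_t$-measurable, the $\psi_i$ are known constants, and $\psi_0\neq0$. This is the representation in Proposition 2 of Wang and Hyndman (2024) with constant coefficients and no remainder. It includes ARIMA models and dynamic regressions with known future predictors. The *Gaussian model* is (1) with $\varepsilon_t\sim N(0,1)$.

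**Dependence across horizons.** Let $L$ be the lower triangular $h\times h$ matrix with $L_{jk}=\psi_{j-k}$, and let $\boldsymbol\varepsilon_t=(\varepsilon_{t+1},\dots,\varepsilon_{t+h})'$. The errors from origin $t$ form the vector $L\boldsymbol\varepsilon_t$. Put

$$
\Sigma=LL',\qquad \sigma^2=\Sigma_{hh}=\sum_{i<h}\psi_i^2,\qquad \lambda=\lambda_{\max}(\Sigma).
$$

Then $\sigma^2\le\lambda\le\operatorname{tr}\Sigma\le h\sigma^2$.

**Scores and prediction sets.** We index forecasts by their target date $t\ge1$. A *scorecaster* is any real $\mathcal F_{t-h}$-measurable sequence $\tilde e_t$. It gives the center $c_t=\hat y_{t|t-h}+\tilde e_t$ and the score $s_t=y_t-c_t$.

A *procedure* is any sequence of $\mathcal F_{t-h}$-measurable random sets $\hat{\mathcal C}_t\subset\mathbb R$. It may use the model and all errors observed at all horizons, so AcMCP is included. Its miscoverage indicators and mean width are

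$$
\mathrm{err}_t=\mathbb 1\{y_t\notin\hat{\mathcal C}_t\},\qquad W=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|\hat{\mathcal C}_t|,
$$

where $|\cdot|$ is Lebesgue measure. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Local coverage.** At time $t$, the forecasts for $t+1,\dots,t+h$ have all been issued. In the Gaussian model, if these $h$ sets have finite measure, they all miss with positive probability. A pathwise bound on their shortfall therefore cannot improve on $(1-\alpha)h$ without infinite sets, and we measure clustering in probability.

Fix $\alpha\in(0,1)$ and $\kappa\ge1$. For a finite nonrandom set $S$ of dates, let $N_S=\sum_{t\in S}\mathrm{err}_t$. Call a procedure **$\kappa$-valid** if

$$
\mathbb E\exp(aN_S/\kappa)\le(1-\alpha+\alpha e^a)^{|S|/\kappa}\qquad\text{for all }S\text{ and all }a\ge0.\tag{2}
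$$

Letting $a\downarrow0$ gives $\mathbb P(\mathrm{err}_t=1)\le\alpha$. Markov's inequality gives the Chernoff bound for $|S|/\kappa$ independent trials, and in particular

$$
\mathbb P\{N_S/|S|\ge\alpha+x\}\le\exp(-2x^2|S|/\kappa),\qquad x\geq0.
$$

Independent Bernoulli$(\alpha)$ indicators are $1$-valid. A procedure with $\mathbb P(\mathrm{err}_t=1\mid\mathcal F_{t-h})\le\alpha$ is $h$-valid, by Hölder's inequality over the residue classes modulo $h$, as in Janson (2004). Thus $\kappa=h$ is the probabilistic counterpart of the delay term.

## 3 Whitened multi-step conformal prediction

Let $\mathcal A$ be the set of bounded analytic functions $\Theta(\zeta)=\sum_{i\ge0}\theta_i\zeta^i$ on the unit disk with real coefficients and $\theta_i=\psi_i$ for $i<h$. Write $\|\Theta\|_2^2=\sum_i\theta_i^2$, and let $\|\Theta\|_\infty$ be the supremum norm. Each $\Theta\in\mathcal A$ defines a linear scorecaster and its scores:

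$$
\tilde e_t=-\sum_{i\ge h}\theta_i\varepsilon_{t-i},\qquad s_t=\sum_{i\ge0}\theta_i\varepsilon_{t-i}.\tag{3}
$$

Define

$$
v_\kappa=\inf_{\Theta\in\mathcal A}\max\{\|\Theta\|_2^2,\ \|\Theta\|_\infty^2/\kappa\}.
$$

**Proposition 1 (Whitening scorecaster).** *For every $\kappa\ge1$,*

$$
\max\{\sigma^2,\lambda/\kappa\}\le v_\kappa\le\sigma^2+\frac{\lambda-\sigma^2}{\kappa},\tag{4}
$$

*and some $\Theta_\kappa\in\mathcal A$ has $\|\Theta_\kappa\|_2^2=v_\kappa$ and $\|\Theta_\kappa\|_\infty^2\le\kappa v_\kappa$. In the Gaussian model, its intervals $c_t\pm z_{\alpha/2}\sqrt{v_\kappa}$ are $\kappa$-valid. For $\kappa=1$, its scores are i.i.d. $N(0,\lambda)$.*

*Proof.* See Appendix A1.

We call the case $\kappa=1$ the *whitening scorecaster*. If $\mathbf a$ is any leading eigenvector of $\Sigma$, its centers satisfy

$$
\sum_{j=1}^h a_j\,(\hat y_{t+j|t}-c_{t+j})=0.\tag{5}
$$

Each term in parentheses is the current forecast of a pending score. The new center $c_{t+h}$ offsets these forecasts along the first principal component of the cross-horizon errors. Like AcMCP, the rule combines predicted errors at shorter horizons, but its weights come from an eigenvector instead of a regression.

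The distribution-free guarantee can be retained. Corollary 3 of Wang and Hyndman (2024) allows any finite baseline thresholds. It adds an integrator that becomes $\pm\infty$ when a tail's centered miscoverage count over $n$ resolved forecasts reaches $\pm g(n)$, where $g$ is nonnegative, nondecreasing and sublinear. On every data sequence, the coverage of the first $n$ forecasts is then at least $1-\alpha-2\{g(n)+h\}/n$.

Take the intervals of Proposition 1 as the baseline, let the integrator vanish until it saturates, and for $\eta\in(0,1)$ set

$$
g(n)^2=\tfrac12\kappa(n+1)\log\{4(n+1)(n+2)/\eta\}.
$$

In the Gaussian model, the integrator then never acts, with probability at least $1-\eta$ (Appendix A1). A similar device is used by Gui et al. (2026).

## 4 Limits of scorecasting

### 4.1 Exchangeable scores

If $(s_t)_{t\ge1}$ is exchangeable, de Finetti's theorem gives a random distribution function $F$ such that the scores are i.i.d. given $F$. With $n$ calibration scores, a split conformal interval has the form $[c_t+s_{(i)},c_t+s_{(j)}]$. For continuous $F$, its coverage is exactly $(j-i)/(n+1)$.

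**Proposition 2 (Exact price of exchangeability).** *In the Gaussian model, suppose that a scorecaster makes $(s_t)_{t\ge1}$ exchangeable. Then, almost surely, $F$ has a positive smooth density and*

$$
F^{-1}(p')-F^{-1}(p)\ge\sqrt\lambda\,\{\Phi^{-1}(p')-\Phi^{-1}(p)\}\qquad\text{for all }0<p<p'<1.\tag{6}
$$

*Consequently, for all $1\le i<j\le n$, the width $s_{(j)}-s_{(i)}$ is stochastically at least as large as under the whitening scorecaster.*

*Proof.* See Appendix A2.

One scorecaster is therefore optimal for every level, tail allocation and calibration size. The proposition assumes no moments, and the scorecaster need not be linear or time-invariant. The next result shows that Gaussian innovations are essential to the construction.

**Proposition 3 (Non-Gaussian innovations).** *Suppose that (1) holds, that $\psi_i\ne0$ for some $1\le i<h$, and that the innovation law is neither Gaussian nor a point mass. Then no scorecaster makes $(s_t)_{t\ge1}$ exchangeable with $\mathbb E\exp(cs_1^2)<\infty$ for some $c>0$. In particular, bounded scores cannot be exchangeable.*

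*Proof.* See Appendix A3.

### 4.2 Arbitrary prediction sets

A procedure could try to evade Proposition 2 by varying its widths, using sets other than intervals, or controlling only its miscoverage indicators. The next bound covers all these possibilities. It requires only that the innovations have a positive density $p$ satisfying

$$
\int p(x-m)\log\frac{p(x-m)}{p(x)}\,dx\le\frac{Jm^2}{2}\qquad\text{for all }m\in\mathbb R.\tag{7}
$$

This holds with $J=1$ in the Gaussian model. It also holds for logistic and Student $t$ densities, for which $(-\log p)''$ is bounded above. Put

$$
\rho_\alpha=1-\frac{\log(2-\alpha)}{\log(1/\alpha)}\in(0,1).
$$

**Proposition 4 (Width lower bound).** *Under (1) and (7), every $\kappa$-valid procedure satisfies*

$$
W\ge\Big(\frac{2\rho_\alpha}{3}\Big)^{3/2}\sqrt{\frac{\lambda\log(1/\alpha)}{4eJ\kappa}}.
$$

*It suffices that (2) hold for sets $S$ contained in $h$ consecutive dates.*

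*Proof.* See Appendix A4.

**Corollary 1.** *In the Gaussian model, let $W_\kappa^*$ be the infimum of $W$ over $\kappa$-valid procedures. For all $h$, all coefficients $\psi$, all $\kappa\ge1$ and all $\alpha\le1/4$,*

$$
\frac{2z_{\alpha/2}}{49}\sqrt{\sigma^2+\frac{\lambda-\sigma^2}{\kappa}}\ \le\ W^*_\kappa\ \le\ 2z_{\alpha/2}\sqrt{\sigma^2+\frac{\lambda-\sigma^2}{\kappa}}.
$$

*Proof.* See Appendix A5.

This identifies how far the horizon factor can be reduced. At $\kappa=\lambda/\sigma^2$, the width is at most $\sqrt2$ times that of the usual intervals $\hat y_{t|t-h}\pm z_{\alpha/2}\sigma$. Below that value, every procedure must widen at the rate $\kappa^{-1/2}$.

### 4.3 Density forecasts

Let $g_t$ be an $\mathcal F_{t-h}$-measurable, positive, continuous predictive density with distribution function $G_t$. Its normalized probability integral transform is $Z_t=\Phi^{-1}\{G_t(y_t)\}$. For such forecasts the trade-off is exact at every $\kappa$.

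**Proposition 5 (Exact logarithmic score).** *In the Gaussian model, suppose that each $Z_t$ is standard normal and that the covariance matrix of $(Z_1,\dots,Z_n)$ has largest eigenvalue at most $\kappa$ for every $n$. Then*

$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\{-\log g_t(y_t)\}\ge\tfrac12\log(2\pi e\,v_\kappa).
$$

*The forecasts $N(c_t,v_\kappa)$ from Proposition 1 satisfy these assumptions and attain equality.*

*Proof.* See Appendix A6.

In particular, independent uniform transforms cost exactly $\frac12\log(\lambda/\sigma^2)$ per forecast relative to the true conditional density. Requiring only that the $Z_t$ be uncorrelated costs the same amount.

## 5 Examples

### 5.1 Stationary autoregression

The first simulation of Wang and Hyndman (2024) uses $y_t=0.8y_{t-1}-0.5y_{t-2}+\varepsilon_t$, for which $(\psi_0,\psi_1,\psi_2)=(1,0.8,0.14)$. Table 1 gives the price of exchangeability with Gaussian innovations.

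Since $\sqrt\lambda\le\sum_{i<h}|\psi_i|$, the ratio $\lambda/\sigma^2$ is bounded in $h$ for every stable ARMA model. For these models, the horizon can be removed from (2) at a cost in width that stays bounded as $h$ grows.

**Table 1.** *Population widths of 90% intervals in the Gaussian model, computed from $\Sigma$.*

| Model | $h$ | Usual, $2z_{0.05}\sigma$ | Exchangeable, $2z_{0.05}\sqrt\lambda$ | Ratio |
|---|---|---|---|---|
| AR(2) | 2 | 4.21 | 4.86 | 1.15 |
| AR(2) | 3 | 4.24 | 5.52 | 1.30 |
| Random walk | 2 | 4.65 | 5.32 | 1.14 |
| Random walk | 7 | 8.70 | 15.74 | 1.81 |
| Random walk | 12 | 11.40 | 26.20 | 2.30 |

### 5.2 Random walk

For a Gaussian random walk, $\psi_i=1$ and $\Sigma_{jk}=\min(j,k)$. The eigenvalues of this matrix are well known, and

$$
\sigma=\sqrt h,\qquad \sqrt\lambda=\frac1{2\sin\{\pi/(4h+2)\}}\sim\frac{2h}{\pi}.
$$

At $h=2$, rule (5) reads $c_{t+2}=y_t+\frac{\sqrt5-1}{2}(y_t-c_{t+1})$.

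The lower bound here needs only rolling windows. If (2) holds on windows of length $\lceil h/2\rceil$, Appendix A4 gives

$$
W\ge\sqrt{\pi/2}\,(2\rho_\alpha/3)^{3/2}\,h\sqrt{\log(1/\alpha)/\kappa}.\tag{8}
$$

At $\alpha=0.1$, every procedure with independent Bernoulli$(\alpha)$ miscoverage thus has mean width at least $0.63h$. Whitening achieves asymptotically $2.09h$, while the usual intervals have width $3.29\sqrt h$. For this process, replacing $\kappa=h$ by $\kappa=o(h)$ inflates the width by an unbounded factor.

## 6 Conclusion and discussion

In the Gaussian linear model, dependence across horizons can be used to remove all serial dependence from multi-step scores. The cost is set by the largest eigenvalue of the cross-horizon error covariance. It is exact for exchangeable scores and for density forecasts, and correct up to an absolute constant for arbitrary prediction sets when $\alpha\le1/4$.

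The lower bounds apply equally to procedures that estimate the model, but the construction uses known coefficients, and we have not analyzed estimation error. Whitening also gives up exact coverage conditional on $\mathcal F_{t-h}$, because it moves the center away from the conditional mean. The constant 49 in Corollary 1 is not optimized. Finding the sharp constant, and treating nonlinear autoregressions in which the coefficients in (1) depend on the state, remain open.

## Appendix

### A1 Proof of Proposition 1

Identify $u=(u_0,\dots,u_{h-1})'$ with the polynomial $\sum_i u_i\zeta^i$. For $\Theta\in\mathcal A$, the first $h$ coefficients of $\Theta u$ are $Lu$. Hence

$$
\|Lu\|\le\|\Theta u\|_2\le\|\Theta\|_\infty\|u\|.\tag{9}
$$

Thus $\|\Theta\|_\infty^2\ge\lambda$. Also $\|\Theta\|_2^2\ge\sigma^2$, which gives the lower bound in (4). The infimum defining $v_\kappa$ is attained, by Montel's theorem and lower semicontinuity of both norms.

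*The case $\kappa>1$.* We use the classical central solution of the interpolation problem. For $\gamma>\lambda$, put

$$
u=(\gamma I-L'L)^{-1}\delta,\qquad w=Lu,\qquad \delta=(1,0,\dots,0)'.
$$

Then $u_0>0$ and $\gamma u-L'w=\delta$. Let $D$ be the lower shift matrix, which commutes with $L$. Taking the inner product with $D^ku$ gives

$$
\gamma\langle u,D^ku\rangle-\langle w,D^kw\rangle=u_0\mathbb 1\{k=0\},\qquad 0\le k<h.
$$

The inner products are the Fourier coefficients of $|u|^2$ and $|w|^2$. Therefore $\gamma|u|^2-|w|^2=u_0$ on the unit circle.

In particular, $u$ has no zero on the circle for any $\gamma>\lambda$. By the argument principle, its number of zeros in the disk does not depend on $\gamma$. This number is zero, because $\gamma u\to1$ uniformly on the closed disk as $\gamma\to\infty$.

It follows that $\Theta^\gamma=w/u$ belongs to $\mathcal A$, with $|\Theta^\gamma|^2=\gamma-u_0/|u|^2$ on the circle. Since $\|1/u\|_2^2\ge u_0^{-2}$,

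$$
\|\Theta^\gamma\|_\infty^2\le\gamma,\qquad\|\Theta^\gamma\|_2^2\le\gamma-1/u_0.
$$

For $0\le x\le\lambda$ we have $\gamma/(\gamma-x)\le1+x/(\gamma-\lambda)$. Applying this to $L'L$ and using $\|L\delta\|^2=\sigma^2$ gives $\gamma u_0\le1+\sigma^2/(\gamma-\lambda)$.

Choose $\gamma=\lambda+(\kappa-1)\sigma^2$. Then $\gamma u_0\le\kappa/(\kappa-1)$, so $\|\Theta^\gamma\|_2^2\le\gamma/\kappa$. This proves the upper bound in (4).

*The case $\kappa=1$.* Letting $\gamma\downarrow\lambda$, Montel's theorem gives $\Theta_1\in\mathcal A$ with $\|\Theta_1\|_\infty^2\le\lambda$. Following Sarason (1967), apply (9) to any leading eigenvector $u$ of $L'L$. Both inequalities must be equalities. Hence $\Theta_1u=Lu$ and $|\Theta_1|^2=\lambda$ almost everywhere on the circle. So $v_1=\|\Theta_1\|_2^2=\lambda$, and the scores (3) have constant spectral density. In the Gaussian model they are i.i.d. $N(0,\lambda)$.

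The identity $\Theta_1u=Lu$ also shows that $\sum_i u_is_{t+h-i}$ is a linear function of $\boldsymbol\varepsilon_t$, so its conditional mean given $\mathcal F_t$ is zero. Reversing the order of rows and columns turns $L'L$ into $\Sigma$. Taking $a_j=u_{h-j}$ gives (5).

*Exact variance.* A minimizer $\Theta$ in the definition of $v_\kappa$ has $\|\Theta\|_2^2\le v_\kappa\le\lambda=\|\Theta_1\|_2^2$. Both $\Theta$ and $\Theta_1$ have squared supremum norm at most $\kappa v_\kappa$. By continuity, some convex combination of them is the required $\Theta_\kappa$.

*Validity.* We use Theorem 1 of Chen et al. (2015). If $(X_1,\dots,X_n)$ is centered Gaussian with common variance $v$ and covariance matrix at most $\kappa vI$, then for nonnegative measurable $f_j$,

$$
\mathbb E\prod_j f_j(X_j)\le\prod_j\{\mathbb Ef_j(X_j)^\kappa\}^{1/\kappa}.\tag{10}
$$

The scores of $\Theta_\kappa$ have variance $v_\kappa$ and covariance matrices at most $\|\Theta_\kappa\|_\infty^2I\preceq\kappa v_\kappa I$. Taking $f_j(x)=\exp(a\mathbb 1\{|x|>z_{\alpha/2}\sqrt{v_\kappa}\}/\kappa)$ gives (2). ∎

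For the claim about the integrator, apply (10) to the indicators of one tail, with $a$ of either sign, and use Hoeffding's lemma. The centered count over $n$ baseline forecasts reaches $g(n)$ in absolute value with probability at most

$$
2\exp\{-2g(n)^2/(\kappa n)\}\le\frac{\eta}{2(n+1)(n+2)}.
$$

The sum over both tails and all $n\ge1$ is at most $\eta$.

### A2 Proof of Proposition 2

**Lemma A1.** *Assume (1), with any innovation law, and suppose that the scores are exchangeable. Almost surely, there is a probability measure $\nu$ on $\mathbb R^h$ such that $F^{\otimes h}=\nu*\mathrm{Law}(L\boldsymbol\varepsilon_0)$.*

*Proof.* Put $\mathbf s_t=(s_{t+1},\dots,s_{t+h})'$. The centers $c_{t+1},\dots,c_{t+h}$ are $\mathcal F_t$-measurable. Hence $\mathbf s_t=\mathbf m_t+L\boldsymbol\varepsilon_t$ with $\mathbf m_t$ measurable with respect to $\mathcal F_t$.

Let $\chi$ be the characteristic function of $L\boldsymbol\varepsilon_0$. For fixed $\xi\in\mathbb R^h$, the variables

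$$
e^{\mathrm i\xi'\mathbf s_{kh}}-\chi(\xi)\,e^{\mathrm i\xi'\mathbf m_{kh}},\qquad k\ge0,
$$

are bounded martingale differences. Almost surely, their averages tend to zero for every rational $\xi$.

Almost surely, the empirical laws of the $\mathbf s_{kh}$ converge weakly to $F^{\otimes h}$, and those of the $L\boldsymbol\varepsilon_{kh}$ also converge. The empirical laws of the differences $\mathbf m_{kh}$ are therefore tight. Let $\nu$ be a weak limit point. Then $\widehat{F^{\otimes h}}=\hat\nu\chi$ at rational points, and by continuity everywhere. ∎

Fix an outcome for which the lemma holds. In the Gaussian model, $F^{\otimes h}$ is a location mixture of $N(0,\Sigma)$. Its density and its marginal density $f$ are thus positive and smooth. Up to an additive constant,

$$
\sum_{j=1}^h\log f(x_j)+\tfrac12\mathbf x'\Sigma^{-1}\mathbf x=\log\int\exp\big(\mathbf x'\Sigma^{-1}\mathbf m-\tfrac12\mathbf m'\Sigma^{-1}\mathbf m\big)\,d\nu(\mathbf m).
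$$

The right side is convex in $\mathbf x$. Differentiate twice at the diagonal point $(x,\dots,x)$, in the direction of a unit leading eigenvector of $\Sigma$. This gives

$$
(\log f)''(x)\ge-1/\lambda\qquad\text{for every }x.
$$

Inequality (6) now follows from the contraction theorem of Caffarelli (2000). We give a direct argument in dimension one.

Rescale so that $\lambda=1$. Fix $x$, and let $b=(\log f)'(x)$ and $z=\Phi^{-1}\{F(x)\}$. Then $f(x+r)\ge f(x)e^{br-r^2/2}$ for all $r$. The function

$$
R(y)=\int_0^\infty e^{yr-r^2/2}\,dr=\Phi(y)/\varphi(y)
$$

is increasing. Integrating the bound on $f$ over $r<0$ and over $r>0$ gives

$$
\Phi(z)\ge f(x)R(-b),\qquad\Phi(-z)\ge f(x)R(b).
$$

If $-b\ge z$, the first inequality yields $f(x)\le\varphi(z)$. Otherwise $b>-z$, and the second yields the same conclusion. Thus $(F^{-1})'\ge(\Phi^{-1})'$ on $(0,1)$, which proves (6).

Finally, the variables $U_t=F(s_t)$ are i.i.d. uniform. By (6),

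$$
s_{(j)}-s_{(i)}\ge\sqrt\lambda\,\{\Phi^{-1}(U_{(j)})-\Phi^{-1}(U_{(i)})\}.
$$

The right side has the law of the width under the whitening scorecaster. ∎

### A3 Proof of Proposition 3

The argument is in the spirit of the Darmois–Skitovich theorem. Suppose that such a scorecaster exists. Fix an outcome for which Lemma A1 holds and $\int e^{cx^2}dF(x)<\infty$.

If a sum of two independent random vectors is sub-Gaussian, then so is each summand, by Fubini's theorem. Hence $\nu$ and $L\boldsymbol\varepsilon_0$ are sub-Gaussian, and so is $\varepsilon_1$ because $L$ is invertible. The moment generating functions $M_F$, $M_\nu$ and $M_\varepsilon$ are therefore entire and of order at most two. They satisfy

$$
\prod_{j=1}^hM_F(\xi_j)=M_\nu(\xi)\prod_{k=1}^hM_\varepsilon\{(L'\xi)_k\},\qquad\xi\in\mathbb C^h.
$$

If $M_\varepsilon(\zeta_0)=0$, the right side vanishes on the hyperplane $\sum_j\psi_{j-1}\xi_j=\zeta_0$. At least two of its coefficients are nonzero, so no coordinate is constant on this hyperplane. Since $M_F$ has at most countably many zeros, the left side is nonzero at almost every point of the hyperplane. This is a contradiction.

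Thus $M_\varepsilon$ has no zeros. By Hadamard's factorization theorem it is the exponential of a polynomial of degree at most two. The innovations are then Gaussian or constant, contrary to assumption. ∎

### A4 Proof of Proposition 4

We perturb $h$ consecutive innovations so as to displace many outcomes at once. A leading singular vector of $L$ may displace them too unevenly, so we first find a better direction.

**Lemma A2.** *There are a unit vector $x\in\mathbb C^h$ and a nonempty set $S\subset[h]$ such that $|S|\,|(Lx)_j|^2\ge\lambda/(8\pi e)$ for all $j\in S$.*

*Proof.* Reverse the rows of $L$ and pad with zeros. This gives a real symmetric Hankel matrix $\Gamma$ on $\ell^2$, with norm $\sqrt\lambda$.

The reproducing kernel thesis of Bonsall (1984), with the constant of Treil (2012, Theorem 1.1), states that every Hankel operator satisfies

$$
\|\Gamma\|\le2\sqrt e\,\sup_{|\omega|<1}\|\Gamma k_\omega\|,\qquad k_\omega=(1-|\omega|^2)^{1/2}(1,\omega,\omega^2,\dots).
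$$

Here the supremum is attained, since $\Gamma k_\omega\to0$ as $|\omega|\to1$. Let $k=k_\omega$ attain it, and put $r=|\omega|$ and $x=\overline{\Gamma k}/\|\Gamma k\|$. The vector $x$ is supported on the first $h$ coordinates, and symmetry gives $\sum_i(\Gamma x)_ik_i=\|\Gamma k\|$.

Let $b_1\ge\dots\ge b_h$ be the moduli of the entries of $Lx$, which are also those of $\Gamma x$. Put $m=\max_n\sqrt n\,b_n$. By the rearrangement inequality,

$$
\frac{\sqrt\lambda}{2\sqrt e}\le\|\Gamma k\|\le m\sqrt{1-r^2}\sum_{i\ge0}\frac{r^i}{\sqrt{i+1}}\le m\sqrt{1-r^2}\sqrt{\frac{\pi}{1-r}}\le m\sqrt{2\pi}.
$$

The third inequality uses $(1-r)^{-1/2}=\sum_i\binom{2i}{i}4^{-i}r^i$ and Wallis's bound $\binom{2i}{i}4^{-i}\ge\{\pi(i+1)\}^{-1/2}$. Take $S$ to index the $n$ largest entries of $Lx$ in modulus, where $n$ attains $m$. ∎

Now let $x$ be any unit vector, and let $S\subset[h]$ be any set of size $n\geq1$ with $n|(Lx)_j|^2\ge m^2>0$ for $j\in S$. Fix an origin $t\ge0$. Write $\ell=\log(1/\alpha)$ and $\overline W_t=n^{-1}\sum_{j\in S}\mathbb E|\hat{\mathcal C}_{t+j}|$. For $\mu\in\mathbb R^h$, define

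$$
N^\mu=\sum_{j\in S}\mathbb 1\{y_{t+j}+(L\mu)_j\notin\hat{\mathcal C}_{t+j}\}.
$$

All these sets are $\mathcal F_t$-measurable. Thus $N^\mu$ is the miscoverage count when the past is unchanged and $\boldsymbol\varepsilon_t$ is replaced by $\boldsymbol\varepsilon_t+\mu$. By (7), this change of law has relative entropy at most $J\|\mu\|^2/2$.

Apply the entropy inequality $\mathbb E_QX\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^X$, and then (2) with $a=\ell$. This gives

$$
\frac\ell\kappa\,\mathbb EN^\mu\le\frac{J\|\mu\|^2}{2}+\frac n\kappa\log(2-\alpha).\tag{11}
$$

Next randomize the perturbation. Let

$$
\mu=\tau\sqrt n\,(\xi_1\operatorname{Re}x+\xi_2\operatorname{Im}x),
$$

where $\tau>0$ and $\xi_1,\xi_2$ are independent standard normals, independent of everything else. Then $\mathbb E\|\mu\|^2=n\tau^2$, and averaging (11) yields

$$
1-\frac{\mathbb EN^\mu}{n}\ge\rho_\alpha-\frac{\kappa J\tau^2}{2\ell}.
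$$

For $j\in S$, the variable $(L\mu)_j$ is Gaussian with variance at least $\tau^2m^2$. It is independent of $(y_{t+j},\hat{\mathcal C}_{t+j})$, and its density is at most $(\sqrt{2\pi}\,\tau m)^{-1}$. Therefore

$$
1-\frac{\mathbb EN^\mu}{n}\le\frac{\overline W_t}{\sqrt{2\pi}\,\tau m}.
$$

Combine the last two displays and choose $\tau^2=2\rho_\alpha\ell/(3\kappa J)$. We obtain

$$
\overline W_t\ge\sqrt{2\pi}\,m\,(2\rho_\alpha/3)^{3/2}\sqrt{\ell/(\kappa J)}.\tag{12}
$$

Averaging over $t$ gives the same lower bound for $W$. Lemma A2 permits $m^2=\lambda/(8\pi e)$, which proves the proposition. ∎

For the random walk, take $n=\lceil h/2\rceil$. Let $x$ equal $n^{-1/2}$ in its first $n$ coordinates and zero elsewhere, and let $S=\{h-n+1,\dots,h\}$. Then $(Lx)_j=\sqrt n$ on $S$, so (12) holds with $m=h/2$. This proves (8).

### A5 Proof of Corollary 1

The upper bound follows from Proposition 1. For the lower bound, consider any $\kappa$-valid procedure.

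Given $\mathcal F_{t-h}$, the outcome $y_t$ is Gaussian with variance $\sigma^2$. Its conditional coverage probability is thus at most $2\Phi\{|\hat{\mathcal C}_t|/(2\sigma)\}-1$, which is concave in $|\hat{\mathcal C}_t|$. Marginal coverage and Jensen's inequality give $W\ge2z_{\alpha/2}\sigma$.

For $\alpha\le1/4$ we have $\rho_\alpha\ge1/2$, so Proposition 4 gives $W^2\ge\lambda\log(1/\alpha)/(108e\kappa)$. Since $z_{\alpha/2}^2\le2\log(1/\alpha)$,

$$
4z_{\alpha/2}^2(\sigma^2+\lambda/\kappa)\le(1+864e)W^2\le49^2W^2.\qquad∎
$$

### A6 Proof of Proposition 5

Let $K_t=\Phi^{-1}\circ G_t$. This is an increasing, continuously differentiable, $\mathcal F_{t-h}$-measurable function with $g_t=\varphi(K_t)K_t'$. Put $d_t=\mathbb EK_t'(y_t)$, and abbreviate $\hat y=\hat y_{t|t-h}$ and $e_t=e_{t|t-h}$.

Given $\mathcal F_{t-h}$, we have $e_t\sim N(0,\sigma^2)$. Gaussian integration by parts gives

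$$
\mathbb E[\{K_t(\hat y+e_t)-K_t(\hat y)\}e_t\mid\mathcal F_{t-h}]=\sigma^2\,\mathbb E[K_t'(y_t)\mid\mathcal F_{t-h}].
$$

Both integrands are nonnegative, so Tonelli's theorem justifies this identity without growth conditions. Hence $\mathbb E(Z_te_t)=\sigma^2d_t$, and $0<d_t\le1/\sigma$. By Jensen's inequality,

$$
\mathbb E\{-\log g_t(y_t)\}=\tfrac12\log(2\pi e)-\mathbb E\log K_t'(y_t)\ge\tfrac12\log(2\pi e)-\log d_t.\tag{13}
$$

Define $b_{t,i}=\mathbb E(Z_t\varepsilon_{t-i})$ for $i\ge0$. Bessel's inequality gives $\sum_ib_{t,i}^2\le1$. For $i<h$ we have $\mathbb E(\varepsilon_{t-i}\mid\mathcal F_{t-h},e_t)=\psi_ie_t/\sigma^2$, so

$$
b_{t,i}=\psi_id_t,\qquad0\le i<h.
$$

Also, $Z_t$ is uncorrelated with later innovations. For $x,\tilde x\in\mathbb R^n$, the covariance assumption therefore gives

$$
\sum_{1\le k\le j\le n}x_j\tilde x_k\,b_{t+j,j-k}=\mathbb E\Big[\sum_jx_jZ_{t+j}\sum_k\tilde x_k\varepsilon_{t+k}\Big]\le\sqrt\kappa\,\|x\|\,\|\tilde x\|.\tag{14}
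$$

Choose a subsequence of $T$ that realizes the limit inferior in the proposition. By a diagonal argument, we may assume that the time averages of $d_t$ and of every $b_{t,i}$ converge along it, to $\bar d$ and $\bar b_i$. Let $B(\zeta)=\sum_i\bar b_i\zeta^i$. Convexity and Fatou's lemma give $\|B\|_2\le1$.

Averaging (14) over $t$ shows that every finite section of the lower triangular Toeplitz matrix $(\bar b_{j-k})$ has norm at most $\sqrt\kappa$. This matrix represents multiplication by $B$ on $H^2$, so $\|B\|_\infty\le\sqrt\kappa$.

By (13) and Jensen's inequality, the limit inferior is at least $\frac12\log(2\pi e)-\log\bar d$. If $\bar d=0$, it is infinite. Otherwise $B/\bar d\in\mathcal A$, and the two norm bounds give $v_\kappa\le\bar d^{\,-2}$. This proves the lower bound.

For the forecasts $N(c_t,v_\kappa)$, we have $Z_t=s_t/\sqrt{v_\kappa}$. Proposition 1 shows that the assumptions hold, and each expected score equals $\frac12\log(2\pi e\,v_\kappa)$. ∎
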